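# Agnostic Reinforcement Learning When Every Episode Has Its Own Low-Rank MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann, Mansour, Mohri, Sekhari and Sridharan showed that a learner can compete with an arbitrary policy class $\Pi$ in an MDP of small rank $d$, with no realizability assumption. Their guarantee needs the same MDP in every episode. We let each episode have its own unknown rank-$d$ MDP, drawn at random or chosen by an adversary. With $K$ actions and horizon $H$, the best previous bound logarithmic in $|\Pi|$ was of order $K^H$. We prove that for every fixed $d\ge2$ and large $\Pi$, the minimax sample complexity is
$$K^{\widetilde\Theta\left(H^{d/(d+2)}\right)}\log|\Pi|.$$
The upper bound holds against an adaptive adversary, and the lower bound holds in a single MDP with a hidden context. The exponent comes from a new form of the Dmitriev–Dynkin eigenvalue theorem in which rank replaces the number of states. We also give a general characterization: for every class of dynamics closed under stationary restarts, the sample complexity is exponential in a polynomial approximation degree of the class.

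## 1 Introduction

In contextual bandits, a learner can compete with any finite policy class $\Pi$ after $O(K\log|\Pi|/\varepsilon^2)$ rounds, even if an adversary picks a new problem in every round (Auer et al., 2002). Reinforcement learning (RL) with rich observations has no such guarantee. Without assumptions on the dynamics, the number of episodes must grow like $|\Pi|$ or like $K^H$.

Dann et al. (2021) asked for a theory of agnostic RL and gave a first structural result. If every policy induces a transition matrix of rank at most $d$, then $(HK)^{O(d)}\log|\Pi|/\varepsilon^2$ episodes suffice. Their algorithm fits a recurrence of order $d$ to the first few expected rewards of a policy and extends it to the horizon.

Low rank, however, does not survive differences between episodes. Suppose that each patient in a population follows a three-state model with individual transition probabilities. The rank of the pooled MDP then grows with the number of patient types. Any user attribute or goal that persists through an episode has the same effect. The recurrence disappears too, because an average of many sequences of order $d$ need not have small order. Does low rank still help when it holds only episode by episode? More generally, which assumptions on the dynamics do?

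**Our Contributions:** Throughout, $d\ge2$ and $\alpha=d/(d+2)$.

- We give an algorithm with average regret $\varepsilon$ after $K^{O_d(H^\alpha\log^{1-\alpha}(H/\varepsilon))}\log|\Pi|$ episodes, against any sequence of rank-$d$ environments (Theorem 1). It needs no features, decoder, mixing condition or simulator.
- We prove a lower bound of $K^{\Omega_d(H^\alpha\log^{1-\alpha}(1/\varepsilon))}\log|\Pi|$ for all learners, already for i.i.d. environments (Theorem 2). So the effective horizon is $H^{1/2}$ at rank two, $H^{3/5}$ at rank three and $H^{2/3}$ at rank four.
- We characterize the sample complexity of every class of dynamics that is closed under stationary restarts (Theorem 3). One consequence is a rank-free rate of $K^{\widetilde\Theta(\sqrt H)}\log|\Pi|$ for reversible dynamics with a warm start.

## 2 Problem Setup

There are $K\ge2$ actions, a finite observation space $\mathcal X$, and steps $h=0,\dots,H-1$ with $H\ge2$. An *environment* $M$ has a finite state space and an initial distribution $\mu$. In state $s$ it emits an observation $x$ whose law depends on $s$. After action $a$, it draws a reward in $[0,1]$ and a next state from a law that depends on $(s,x,a)$. The learner sees only observations and rewards. An MDP is the case $x=s$.

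The learner knows a class $\Pi$ of $N\ge2$ policies $\pi:\mathcal X\to\Delta([K])$. A policy induces a row-stochastic matrix $T_M^\pi$ on the states and a vector $r_M^\pi$ of mean rewards. Its value is
$$V_M^\pi=\mu\,G(T_M^\pi)\,r_M^\pi,\qquad G(z)=1+z+\dots+z^{H-1}.$$
Episode $t$ takes place in an unknown environment $M_t$.

**Assumption 1** (Low rank in each episode). *For all $t$ and all $\pi\in\Pi$, $\operatorname{rank}(T^\pi_{M_t})\le d$.*

More generally, a *class of dynamics* $\mathcal C$ is a set of pairs $(\mu,T)$. An environment belongs to $\mathcal C$ if $(\mu,T_M^\pi)\in\mathcal C$ for every $\pi\in\Pi$. Assumption 1 corresponds to the class $\mathcal C_d$ of all pairs with $\operatorname{rank}(T)\le d$.

**Learning objective.** In the *adversarial* problem, $M_t$ may depend on all earlier episodes, and the regret after $n$ episodes is
$$\mathbb E\Big[\max_{\pi\in\Pi}\sum_{t\le n}V^\pi_{M_t}-\sum_{t\le n}\sum_{h<H}r^t_h\Big].$$
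In the *mixture* problem, the $M_t$ are i.i.d. and $V^\pi=\mathbb E V_{M_t}^\pi$. After $n$ episodes the learner outputs a policy $\hat\pi$, possibly history-dependent, and its error is $\max_{\pi\in\Pi}V^\pi-\mathbb EV^{\hat\pi}$.

Let $n_{\rm adv}$ and $n_{\rm mix}$ be the least $n$ for which regret $\varepsilon n$, respectively error $\varepsilon$, is achievable for every $\Pi$ of size $N$ and all environments in $\mathcal C$. Outputting the behavior from a uniformly random episode shows that $n_{\rm mix}\le n_{\rm adv}$.

A *contextual rank-$d$ MDP* is a single MDP whose observation space splits into unknown parts that no action can leave, with every $T^\pi$ of rank at most $d$ on each part. This is a special case of the mixture problem.

Logarithms are natural, and $c_d,C_d$ are positive constants that depend only on $d$.

## 3 Related work

The $K^H$ bound goes back to Kearns et al. (1999). Jia et al. (2023) and Li et al. (2026) study agnostic RL by restricting the policy class and allowing arbitrary dynamics. We restrict the dynamics and allow arbitrary classes. Krishnamurthy et al. (2025) study simulators and resets. Li (2026) obtains a rate of $\exp(\Theta(\sqrt H))$ in a different model, with exploratory resets and a realizable class.

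For a mixture of $m$ rank-$d$ MDPs, the bound of Dann et al. (2021) is exponential in $md$. Bounds for latent MDPs are also exponential in the number of components (Kwon et al., 2021, 2024). Ours do not depend on that number. If adversarial transitions may also vary within an episode, $2^{\Omega(H)}$ episodes are necessary even with few states (Tian et al., 2021).

Dmitriev and Dynkin (1946) introduced the invariant polygon method for locating the eigenvalues of $d\times d$ stochastic matrices, and Karpelevich (1951) completed the description. Verbeken and Ginis (2026) count vertices of such polygons along convergent sequences of matrices of fixed order. We use the same method for matrices of fixed rank and arbitrary order.

Newman and Rivlin (1976) approximated $z^H$ on an interval with degree about $\sqrt H$. Cowal et al. (2025) extend this to regions with cusps, using generating functions of mean-zero random walks. The map in Appendix C.2 is a heavy-tailed analogue of theirs. The duality between linear estimators and moment-matching lower bounds is standard in statistics (Donoho, 1994; Wu and Yang, 2016). Our lower bound hides a policy among uninformative observations, as the contextual combination lock of Dann et al. does.

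## 4 Upper bound

**Theorem 1** (Main Theorem). *Let $e^{-H}\le\varepsilon\le1/2$. Under Assumption 1, Algorithm 1 has regret at most $\varepsilon n$ whenever*
$$n\ \ge\ K^{C_dH^{\alpha}\log^{1-\alpha}(H/\varepsilon)}\log N.$$

The algorithm estimates the value of a policy by a fixed linear combination of its first $L$ expected rewards. Because the coefficients do not depend on the environment, estimates from different environments can be added.

> **Algorithm 1** (Policy search with a universal extrapolation rule)
>
> **Input:** a polynomial $p(z)=\sum_{h<L}p_hz^h$, an exploration rate $q$ and a step size $\beta$, all set in Appendix B.3.
>
> In each episode $t=1,\dots,n$:
> 1. With probability $q$, take uniformly random actions and set, for every $\pi\in\Pi$,
> $$\hat V_t^\pi=\frac1q\sum_{h<L}p_h\,r_h\prod_{j\le h}K\pi(a_j\mid x_j).$$
> 2. Otherwise, follow a policy drawn from $P_t(\pi)\propto\exp(\beta\sum_{t'<t}\hat V^\pi_{t'})$, and set $\hat V_t\equiv0$.

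The cost is exponential in $L$, so we want $p$ of the lowest possible degree.

**Definition 1** (Extrapolation degree). $D_\eta(\mathcal C)$ is the least $L\ge1$ for which some real polynomial $p$ of degree less than $L$ satisfies
$$\|\mu p(T)-\mu G(T)\|_1\le\eta\qquad\text{for all }(\mu,T)\in\mathcal C.$$

Taking $p=G$ gives $D_\eta\le H$. For low rank, one can do polynomially better.

**Lemma 1** (Universal extrapolation). *For $0<\eta\le1/2$, $\;D_\eta(\mathcal C_d)\le C_dH^\alpha\log^{1-\alpha}(H/\eta)$.*

The Cayley–Hamilton theorem gives a polynomial of degree $d$ that depends on $T$. Lemma 1 gives one polynomial for all rank-$d$ stochastic matrices of all sizes. This is possible because their eigenvalues can approach $1$ only through a sector.

**Lemma 2** (Dmitriev–Dynkin bound for rank). *Every eigenvalue $\lambda\ne1$ of a stochastic matrix of rank at most $d$ satisfies*
$$|\arg(1-\lambda)|\le\frac\pi2-\frac\pi d+27d\sqrt{|1-\lambda|}.$$

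For $d\times d$ matrices this is classical and holds without the last term. For rank, some error term is necessary: the lazy directed walk on a 4-cycle has rank $3$ and eigenvalue $(1+i)/2$. The complement of the sector has opening angle $\pi+2\pi/d=\pi/\alpha$, which is the source of the exponent $\alpha$.

The regret analysis applies to any class with the following property.

**Definition 2** (Restart-closed). $\mathcal C$ is *restart-closed* if every $(\mu,T)\in\mathcal C$ has a stationary distribution $\nu$ such that $(\mu,T_\rho)\in\mathcal C$ for all $\rho\in[0,1]$, where $T_\rho=\rho T+(1-\rho)\mathbf 1\nu$.

The class $\mathcal C_d$ is restart-closed, since $T_\rho=(\rho I+(1-\rho)\mathbf 1\nu)T$.

**Lemma 3** (Regret bound). *Let $\mathcal C$ be restart-closed and $0<\varepsilon\le1/2$. On environments in $\mathcal C$, Algorithm 1 has regret at most $\varepsilon n$ whenever*
$$n\ge2^{21}H^8\varepsilon^{-6}(7K)^{2D_{\varepsilon/4}(\mathcal C)}\log N.$$

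Lemma 2 is proved in Appendix A, and Lemmas 1 and 3 in Appendix B. Theorem 1 follows from Lemmas 1 and 3. The polynomial factor is absorbed into the exponent because $\log(H/\varepsilon)\le2H$.

## 5 Lower Bound

**Theorem 2** (Lower bound). *Let $e^{-c_dH}\le\varepsilon\le1/150$, $\Lambda=H^\alpha\log^{1-\alpha}(1/\varepsilon)$ and $N\ge K^\Lambda$. There are a class of $N$ policies and a family of contextual rank-$d$ MDPs such that any learner with error at most $\varepsilon$ on the whole family needs more than $K^{c_d\Lambda}\log N$ episodes.*

For $\varepsilon\le1/H$, the exponents in Theorems 1 and 2 agree up to a constant depending on $d$. For constant $\varepsilon$ they differ by a further factor of $(\log H)^{2/(d+2)}$. Some lower bound on $N$ is needed, since a small class can be searched one policy at a time.

The proof mixes chains whose rewards cancel at early times. A *signal* is a sequence
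$$g(h)=\sum_iw_i\,\mu_iT_i^hf_i,$$
where $w$ is a finitely supported probability vector and the $f_i$ are real with $\|f_i\|_\infty\le1$. It is a signal *of $\mathcal C$* if every $(\mu_i,T_i)$ lies in $\mathcal C$. It is *centered* if $\nu_if_i=0$ for stationary distributions $\nu_i$ of $T_i$. Define
$$\Gamma_g(\rho)=\frac{1-\rho}2\sum_{h<H}\rho^hg(h).$$

A centered signal can be turned into a lock. An episode draws an index $i$ and runs $T_i$ while the learner agrees with a hidden policy. Any other action restarts the state from $\nu_i$. If $g$ vanishes before time $L$, the learner sees only noise unless it agrees with the hidden policy for the first $L$ steps.

**Lemma 4** (From signals to locks). *Let $g$ be a centered signal with $g(h)=0$ for $h<L$, where $3\le L\le H$. Let $\rho\in[0,1]$ and $N\ge K^{2L}$. There are $N$ policies and $N$ mixtures with the following properties.*

*(a) In component $i$ of each mixture, every policy induces $(\mu_i,(T_i)_{\rho'})$ for some $\rho'\in[0,1]$.*

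*(b) Every learner using $n$ episodes has error at least $\Gamma_g(\rho)-K^{-L/2}(1+4n/\log N)$, on average over the mixtures.*

**Lemma 5** (A delayed signal on $d$ states). *Let $L$ be an integer with $1\le\ell\le L\le\frac12(H/2d^2)^\alpha\ell^{1-\alpha}$. There is a centered signal $g$, built from random walks on $\mathbb Z_d$ with uniform $\nu_i$, such that $g(h)=0$ for $h<L$ and $\Gamma_g(\rho)\ge e^{-2\ell}/6$ for some $\rho\in(0,1)$.*

Both lemmas and Theorem 2 are proved in Appendix C.

## 6 General classes of dynamics

The extrapolation degree governs every restart-closed class.

**Theorem 3** (Characterization). *Let $\mathcal C$ be restart-closed and $0<\varepsilon\le1/2$. Then*
$$n_{\rm adv}\le2^{22}H^8\varepsilon^{-6}(7K)^{2D_{\varepsilon/4}(\mathcal C)}\log N.$$
*If $L=D_{32H^4\varepsilon}(\mathcal C)-2$ is at least $3$ and $N\ge K^{2L}$, then*
$$n_{\rm mix}\ge\tfrac14\big(\varepsilon K^{L/2}-1\big)\log N.$$

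Thus the sample complexity is $K^{\Theta(D)}\log N$, up to polynomial factors and a polynomial change in accuracy. At this resolution, adversarial environments are no harder than random ones, and uniform exploration is optimal. The proofs for this section are in Appendix D.

**Corollary 1** (Reversible dynamics). *Suppose that every induced chain is reversible with respect to some positive distribution $\nu$ with $\mu\le B\nu$. For $e^{-H}\le\varepsilon\le1/2$ and any rank,*
$$n_{\rm adv}\le K^{O(\sqrt{H\log(HB/\varepsilon)})}\log N.$$
*For $B=2$, and $\varepsilon,N$ as in Theorem 2 with $d=2$, at least $K^{\Omega(\sqrt{H\log(1/\varepsilon)})}\log N$ episodes are necessary, even in a partially observed environment that never changes.*

**Corollary 2** (Mixing and low rank). *Suppose that every induced chain has rank at most $d$ and total variation mixing time at most $\tau$, an integer in $[1,H]$. For $0<\varepsilon\le1/2$,*
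$$n_{\rm adv}\le(H/\varepsilon)^{C_d\tau^\alpha\log K}\log N.$$

For comparison, off-policy evaluation under mixing alone has an exponent linear in $\tau$ (Hu and Wager, 2023).

**A short recurrence is not enough.** Let $H\ge4$. On $\mathbb Z_H$, let $T_k$ be the shift by $k$, let $\mu(s)=(1+\cos(2\pi s/H))/H$, and let $f_k(s)=\cos(2\pi(s+k)/H)$. The distributions $\mu T_k^h$ stay in a three-dimensional invariant subspace, even with uniform restarts. So expected rewards satisfy a recurrence of order three.

Here $\mu T_k^hf_k=\frac12\cos(2\pi k(h+1)/H)$. Averaging over $k$ gives a centered signal with $g(h)=\frac12\mathbb 1\{h=H-1\}$ for $h<H$. By Lemma 4 with $\rho=1-1/H$, error $1/(20H)$ requires $K^{\Omega(H)}\log N$ episodes. Theorem 1 therefore cannot be derived from the recurrence alone.

## 7 Conclusion

When each episode has its own rank-$d$ environment, agnostic RL has effective horizon $H^{d/(d+2)}$, up to logarithms. For a general restart-closed class, the extrapolation degree plays this role.

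The results are statistical. Algorithm 1 keeps a weight for every policy, and our proof gives no useful bound on $C_d$. Like Dann et al., we compete with stationary policies. We leave open whether a subexponential bound holds for policies that change at every step.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Cowal, N. Marshall, S. Pollock. Random walks, Faber polynomials and accelerated power methods. arXiv:2510.24608, 2025.
- C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. arXiv:2106.11519, 2021.
- N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.
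- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.
- F. Karpelevich. On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1951.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. *NeurIPS*, 2021.
- J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable. arXiv:2406.01389, 2024.
- Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? arXiv:2612.24588, 2026.
- Gene Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
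- D. Newman, T. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Math.*, 1976.
- S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
- Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. *ICML*, 2021.
- B. Verbeken, V. Ginis. Spectra of stochastic matrices with a Toeplitz interior. arXiv:2610.42072, 2026.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.

## Appendix A: Eigenvalues of low-rank stochastic matrices

### A.1 Reducing the number of states

**Lemma 6.** *Every eigenvalue of a stochastic matrix of rank at most $d$ is an eigenvalue of such a matrix with at most $3d$ states.*

**Proof.** The eigenvalue $0$ occurs for the $2\times2$ matrix with all entries $1/2$. So let $Tf=\lambda f$ with $\lambda\neq0$ and $f\ne0$, and let $t_s$ be column $s$ of $T$. The vectors $(t_s,f(s)t_s)$ lie in a real space of dimension at most $3d$, and they sum to $(\mathbf 1,\lambda f)$. By Carathéodory's theorem for cones, there are a set $F$ of at most $3d$ states and numbers $c_s\ge0$ with
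$$\sum_{s\in F}c_st_s=\mathbf 1,\qquad\sum_{s\in F}c_sf(s)t_s=\lambda f.$$
The matrix $T'(s,s')=c_{s'}T(s,s')$ on $F$ is stochastic, has rank at most $d$, and satisfies $T'f|_F=\lambda f|_F$. The second identity also shows that $f|_F\neq0$. ∎

### A.2 Proof of Lemma 2

By Lemma 6, assume there are at most $3d$ states. The claim is trivial for real $\lambda$, so by conjugation assume $1-\lambda=\delta e^{-i\theta}$ with $0<\theta<\pi/2$. Put $\kappa=6\sqrt\delta$ and $\theta'=\theta-3d\kappa$. If $\theta'\le0$ the claim holds. Assume $\theta'>0$, so that $3d\kappa<\pi/2$.

Let $Tf=\lambda f$ with $f\ne0$, and let $Q\subset\mathbb C$ be the convex hull of the values of $f$. Then $\lambda Q\subseteq Q$. For $v\ne0$, the points $\lambda^kv$ enter every open half-plane bounded by a line through $0$. Hence $0$ is interior to $Q$.

At a vertex $v$, the vector $\lambda v-v=-v\delta e^{-i\theta}$ points into $Q$. Therefore the angle at $v$ between the next counterclockwise edge and the segment to $0$ is at least $\theta$.

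*Step 1: discard flat vertices.* Call a vertex *sharp* if its exterior angle is at least $\kappa$. The other exterior angles sum to at most $3d\kappa<\pi/2$, so there are at least two sharp vertices. List them counterclockwise as $v_1,\dots,v_k$, with cyclic indices.

The chord from $v_j$ to $v_{j+1}$ is turned counterclockwise by at most $3d\kappa$ from the edge leaving $v_j$. So $0$ lies strictly to its left, and the triangle $0v_jv_{j+1}$ has an angle $A_j\ge\theta'$ at $v_j$. Its angle $\phi_j$ at $0$ is less than $\pi-\theta'$, and $\sum_j\phi_j=2\pi$. By the law of sines,
$$\frac{|v_j|}{|v_{j+1}|}=\cos\phi_j+\sin\phi_j\cot A_j\le\frac{\sin(\theta'+\phi_j)}{\sin\theta'}.$$
The logarithm of the right side is concave in $\phi_j$. It vanishes at $0$ and at $\phi_*=\pi-2\theta'$, with slopes $\cot\theta'$ and $-\cot\theta'$. The left sides have product $1$, so bounding by the two tangent lines gives
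$$\sum_j\min\{\phi_j,\ \phi_*-\phi_j\}\ge0.\tag{1}$$

*Step 2: at most $d$ indices have $\phi_j\ge\kappa$.* For each such $j$, choose a state $s_j$ with $f(s_j)=v_j$. Let $W_j=\{y\ne0:|\arg(y/v_j)|<\kappa/2\}$. These wedges are pairwise disjoint.

Let $Y=f(s')$ with $s'\sim T(s_j,\cdot)$, so that $\mathbb EY=\lambda v_j$. Let $e$ be the unit inner bisector of $Q$ at $v_j$. Sharpness gives $\langle y-v_j,e\rangle\ge|y-v_j|\sin(\kappa/2)$ for all $y\in Q$. Hence
$$\mathbb E|Y-v_j|\le\delta|v_j|/\sin(\kappa/2).$$
The wedge $W_j$ contains the open disc of radius $|v_j|\sin(\kappa/2)$ about $v_j$. By Markov's inequality,
$$\Pr(Y\notin W_j)\le\frac{\delta}{\sin^2(\kappa/2)}\le\frac{\pi^2}{36}<\frac12.$$
So the matrix with entries $T(s_j,f^{-1}(W_{j'}))$ is strictly diagonally dominant, and hence invertible. It is obtained from $T$ by selecting rows and summing columns, so its size is at most $d$.

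*Step 3: conclude.* The angles $\phi_j<\kappa$ have a total $\Sigma\le3d\kappa$. In (1), use the first term of the minimum for these angles and the second for the others. This gives $0\le2\Sigma+d\phi_*-2\pi$, so $\theta'\le\pi/2-\pi/d+3\kappa$. Finally, $(3d+3)\kappa\le27d\sqrt\delta$ for $d\ge2$. ∎

## Appendix B: Missing proofs from Section 4

### B.1 Duality

**Lemma 7.** *For $1\le L\le H$, we have $D_\eta(\mathcal C)\le L$ if and only if every signal $g$ of $\mathcal C$ that vanishes for $h<L$ satisfies $\sum_{h<H}g(h)\le\eta$.*

**Proof.** If $p$ is as in Definition 1 and $g$ is such a signal, then
$$\sum_{h<H}g(h)=\sum_iw_i\mu_i(G-p)(T_i)f_i\le\eta.$$

Conversely, the vectors $(g(h))_{h<H}$ of all signals of $\mathcal C$ form a bounded symmetric convex set. Its gauge is a norm on its span. By hypothesis, the functional $g\mapsto\sum_{h<H}g(h)$ has norm at most $\eta$ on the subspace where the first $L$ coordinates vanish. By Hahn–Banach, this restriction extends to the span with norm at most $\eta$.

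The original functional minus this extension vanishes on the subspace, so it has the form $\sum_{h<L}p_hg(h)$. Thus $|\mu(G-p)(T)f|\le\eta$ for all $(\mu,T)\in\mathcal C$ and all $\|f\|_\infty\le1$. ∎

### B.2 Proof of Lemma 1

**Lemma 8** (Delayed signals stay small). *If a signal $g$ of $\mathcal C_d$ vanishes for $h<L$, then for all $h\ge0$ and $0<u\le1$,*
$$|g(h)|\le C_d\,u^{-2d-2}\exp(hu-c_dLu^\alpha).$$

**Proof.** All constants depend only on $d$.

*Step 1: remove periodicity.* By Lemma 6, the set $E_d$ of eigenvalues of stochastic matrices of rank at most $d$ is compact. By Perron–Frobenius, its points on the unit circle are roots of unity of order at most $3d$. Let $m=(3d)!$ and $E=\{\lambda^m:\lambda\in E_d\}$. Then $E\subseteq E_d$ is compact, contains $0$, and meets the unit circle only at $1$.

For $0\le j<m$, the sequence $k\mapsto g(mk+j)$ is a signal with matrices $T_i^m$, and it vanishes for $k<\lfloor L/m\rfloor$. After changing constants, we may therefore assume that every $T_i$ has spectrum in $E$.

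*Step 2: bound the resolvent.* Consider the rational function
$$F(z)=\sum_iw_i\mu_i(z-T_i)^{-1}f_i.$$
For $|z|>1$ it equals $\sum_{h\ge L}g(h)z^{-h-1}$, so $|F(z)|\le2^{-L}$ for $|z|\ge2$.

Factor a matrix $T=T_i$ as $AA'$ with inner dimension $d$. Let $\lambda_1,\dots,\lambda_d\in E$ be the eigenvalues of $A'A$, and let $\lambda_0=0$. The Cayley–Hamilton theorem for $A'A$ gives $\prod_{j=0}^d(T-\lambda_j)=0$. By telescoping,
$$(z-T)^{-1}=\sum_{j=0}^d\frac{\prod_{k<j}(T-\lambda_k)}{\prod_{k\le j}(z-\lambda_k)}.$$
Since $\|T-\lambda_k\|_{\infty\to\infty}\le2$,
$$|F(z)|\le2^{d+1}\max\{1,\operatorname{dist}(z,E)^{-d-1}\}.\tag{2}$$

*Step 3: a region at the corner.* Put $a=54d$ and $\varphi(r)=\frac\pi{2\alpha}-a\sqrt r$, and note that $\frac\pi{2\alpha}=\frac\pi2+\frac\pi d$. Using principal branches, define
$$\Omega=\{re^{it}:0<r<r_0,\ |t|<\varphi(r)\},\qquad\Psi(\zeta)=\zeta^\alpha+2a\zeta^{\alpha+1/2}.$$
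For a small enough constant $r_0$, we have $|\Psi|\le1$ on $\overline\Omega$, and the following three facts hold.

(i) *For $\zeta\in\overline\Omega$, $\operatorname{dist}(1+\zeta,E)\ge|\zeta|^2$.* Let $r=|\zeta|$ and $1+\xi\in E$. If $\xi=0$ or $|\xi|\ge2r$, then $|\zeta-\xi|\ge r$. Otherwise Lemma 2 gives
$$|\arg\xi|\ge\frac\pi{2\alpha}-27d\sqrt{2r}\ge\varphi(r)+\sqrt r,$$
so $|\zeta-\xi|\ge r\sin\sqrt r\ge r^2$.

(ii) *$\operatorname{Re}\Psi\le0$ on the sides $|t|=\varphi(r)$.* There,
$$\operatorname{Re}\Psi=r^\alpha\Big[\sin(\alpha a\sqrt r)+2a\sqrt r\cos\big((\alpha+\tfrac12)\varphi(r)\big)\Big].$$
As $r\to0$, the argument of the cosine tends to $\frac\pi2+\frac\pi{4\alpha}\in(\frac{3\pi}4,\pi]$. So the cosine is at most $-1/2$ for small $r$.

(iii) *If $|1+\zeta|\ge1$ and $0<|\zeta|<r_0$, then $\zeta\in\Omega$ and $\operatorname{Re}\Psi(\zeta)\ge c_1|\zeta|^\alpha$.* Indeed, $\cos(\arg\zeta)\ge-|\zeta|/2$. So $|\arg\zeta|\le\frac\pi2+\frac\pi{2d}$, a constant smaller than $\frac\pi{2\alpha}$.

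*Step 4: smallness away from the corner.* Let
$$Y=\{z:|z|\ge1,\ |z-1|\ge r_0\}\ \cup\ \{1+\zeta:\zeta\in\overline\Omega,\ |\zeta|=r_0\}.$$
This set is closed, connected and disjoint from $E$. By (2), there are constants $r_1\le1\le C_0$ such that $F$ is analytic with $|F|\le C_0$ within distance $3r_1$ of $Y$.

Suppose $|F|/C_0\le\vartheta\le1$ on the disc of radius $r_1$ about a point of $Y$. Hadamard's three-circle theorem then gives $|F|/C_0\le\vartheta^{1/3}$ on the concentric disc of radius $2r_1$. Every point of $Y$ with $|z|\le2$ can be reached from $z=3$ by a bounded number of steps in $Y$ of length at most $r_1$. Starting from $\vartheta=2^{-L}$, we obtain
$$|F|\le C_0e^{-c_2L}\quad\text{on }Y.\tag{3}$$

*Step 5: smallness near the corner.* By (2) and (i), the rational function $\zeta^{2d+2}F(1+\zeta)$ has modulus at most $2^{d+1}$ on $\overline\Omega\setminus\{0\}$. In particular, it has no pole at $0$. So
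$$\zeta^{2d+2}F(1+\zeta)\,e^{c_2L\Psi(\zeta)}$$
is analytic in $\Omega$ and continuous on $\overline\Omega$. It is bounded by a constant on the sides, by (ii), and on the arc, by (3). The maximum principle gives the same bound throughout $\Omega$.

On the circle $|z|=1+u$ we have $|z-1|\ge u$. Using (iii) where $|z-1|<r_0$ and (3) elsewhere, we get $|F(z)|\le Cu^{-2d-2}e^{-cLu^\alpha}$ on this circle. Cauchy's formula $g(h)=\frac1{2\pi i}\oint F(z)z^h\,dz$ completes the proof. ∎

To prove Lemma 1, put $\ell=\log(H/\eta)\ge\max\{1,\log H\}$ and $L=\lceil C_d'H^\alpha\ell^{1-\alpha}\rceil$, with $C'_d\ge1$ large. If $L\ge H$ there is nothing to prove. Otherwise $u=\ell/H\le1$. By Lemma 8, every signal of $\mathcal C_d$ that vanishes before time $L$ satisfies, for $h<H$,
$$|g(h)|\le C_d\exp\big((2d+3)\ell-c_dC_d'\ell\big)\le e^{-\ell}=\eta/H.$$
Now apply Lemma 7. ∎

### B.3 Proof of Lemma 3

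Let $\eta=\varepsilon/4$ and $L=D_\eta(\mathcal C)$. We first show that $p$ can be chosen with
$$\textstyle\sum_h|p_h|\le8H^37^L/\eta.\tag{4}$$
Take any $p$ as in Definition 1 and any $(\mu,T)\in\mathcal C$. Since $\mu T_\rho^h=\nu+\rho^h(\mu T^h-\nu)$,
$$\mu p(T_\rho)-p(1)\nu=\sum_{h<L}p_h\rho^h(\mu T^h-\nu).$$
For $\rho\in[0,1]$ we have $|p(1)|\le\|\mu p(T_\rho)\|_1\le2H$, so the left side has norm at most $4H$.

By Bernstein's growth inequality, a polynomial of degree $k$ bounded by $1$ on $[0,1]$ is bounded by $7^k$ on the unit circle. Its coefficients are then also at most $7^k$. Applying this after pairing with each sign vector gives
$$|p_h|\,\|\mu T^h-\nu\|_1\le4H7^L.$$
The distance $\|\mu T^h-\nu\|_1$ is nonincreasing in $h$. If it is at least $\eta/2H$ at $h=L-1$ for some member of $\mathcal C$, then (4) follows. Otherwise $\sum_{h<H}z^{\min\{h,L-1\}}$ satisfies both Definition 1 and (4), and we use this polynomial instead.

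Set $q=\varepsilon/4H$. By (4), $|\hat V_t^\pi|\le B:=2^7H^4\varepsilon^{-2}(7K)^L$. Set $\beta=B^{-1}\sqrt{2\log N/n}$.

By importance sampling, the mean of $\hat V_t^\pi$ given $M_t$ and the past is $\tilde V_t^\pi=\mu\,p(T^\pi_{M_t})\,r^\pi_{M_t}$. This is within $\varepsilon/4$ of $V^\pi_{M_t}$. Hoeffding's lemma gives the usual bounds for exponential weights and for a maximum of martingales:
$$\max_\pi\sum_t\hat V_t^\pi-\sum_t\langle P_t,\hat V_t\rangle\le B\sqrt{2n\log N},\qquad\mathbb E\max_\pi\sum_t(\tilde V_t^\pi-\hat V_t^\pi)\le B\sqrt{2n\log N}.$$
Moreover, $\mathbb E\langle P_t,\hat V_t\rangle=\mathbb E\langle P_t,\tilde V_t\rangle$, and exploration costs at most $qH=\varepsilon/4$ per episode. So the regret is at most $\frac34\varepsilon n+2B\sqrt{2n\log N}$. This is at most $\varepsilon n$ once $n\ge2^7B^2\varepsilon^{-2}\log N$. ∎

## Appendix C: Lower bounds

### C.1 Proof of Lemma 4

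**Construction.** An observation is a pair $(y,b)$, drawn afresh at each step and independently of the state. Here $y$ is uniform on $[K]^N$, and $b$ is an independent bit with $\Pr(b=1)=1-\rho$. Policy $\pi_j$ plays $y_j$.

In mixture $M_j$, an episode draws $i\sim w$ and $s_0\sim\mu_i$. Each step in state $s$ then proceeds as follows.

- If $b=0$, the reward is $0$. The next state is drawn from $T_i(s,\cdot)$ if $a=y_j$, and from $\nu_i$ otherwise.
- If $b=1$, which we call a *payout*, the reward is Bernoulli with mean $(1+f_i(s))/2$. The next state is drawn from $\nu_i$.

In component $i$, policy $\pi_j$ induces $(T_i)_\rho$ and every other policy induces $(T_i)_{\rho/K}$. This proves (a). Let $M_0$ be the environment in which all payouts are fair coins.

**One episode.** Let $\tau$ be the time of the first payout. The data seen before that reward carry no information about $i$. Given these data and $i$, the state $s_\tau$ has law $\mu_iT_i^\tau$ if all earlier actions agreed with $\pi_j$, and law $\nu_i$ otherwise. At each later payout, the state has law $\nu_i$ given $i$ and the observed past.

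Since $\nu_if_i=0$, every payout is therefore a conditionally fair coin, with one exception. The first has mean $(1+g(\tau))/2$ when all earlier actions agreed with $\pi_j$.

For a history-dependent policy $\sigma$, let $m_j(\sigma)$ be the probability that the first $L$ steps have no payout and all agree with $\pi_j$. It is the same in $M_0,\dots,M_N$. Outside this event, the likelihood ratio of the episode between $M_j$ and $M_0$ is $1$, because $g$ vanishes before time $L$. On this event it is at most $2$. Hence
$$\mathrm{KL}(M_j^\sigma\,\|\,M_0^\sigma)\le m_j(\sigma),\qquad V_{M_j}^{\pi_j}-V_{M_j}^\sigma\ge\Gamma_g(\rho)-\tfrac12m_j(\sigma).\tag{5}$$

Now take weights $0\le v_j\le N^{-1/2}$ with sum $W$. For $a\in[K]^L$, let $W(a)$ be the total weight of the policies that prescribe $a$ on the first $L$ observations. Whatever $\sigma$ does,
$$\sum_jv_jm_j(\sigma)\le\mathbb E\max_aW(a)\le\Big(\mathbb E\sum_aW(a)^2\Big)^{1/2}\le\Big(\sum_jv_j^2+K^{-L}W^2\Big)^{1/2}\le K^{-L/2}(\sqrt W+W).\tag{6}$$
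The last step uses $N\ge K^{2L}$.

**Many episodes.** Let $\sigma_t$ be the learner's policy in episode $t$, with $\sigma_{n+1}=\hat\pi$. Write $\mathbb E_j$ for expectation in $M_j$. Let $Z_j^t$ be the likelihood ratio between $M_j$ and $M_0$ after $t$ episodes. Let $A_j^t$ be the event that $Z_j^{t'}\le\sqrt N$ for all $t'<t$.

Apply (6), given the past, with $v_j=\mathbb 1_{A_j^t}Z_j^{t-1}/N$. Since $\mathbb E_0W\le1$,
$$\frac1N\sum_j\mathbb E_j\big[\mathbb 1_{A_j^t}m_j(\sigma_t)\big]\le2K^{-L/2}\qquad(t\le n+1).\tag{7}$$

Let $Z_j$ be the likelihood ratio stopped when it first exceeds $\sqrt N$, or at time $n$. The chain rule, (5) and (7) give
$$\frac1N\sum_j\mathbb E_j\log Z_j\le2nK^{-L/2}.$$
On the other hand, $z\log z-z+1\ge0$ and $\log N\ge4$, so
$$\mathbb E_j\log Z_j=\mathbb E_0[Z_j\log Z_j-Z_j+1]\ge\tfrac14\log N\cdot{\Pr}_j(Z_j>\sqrt N).$$
Thus $A_j^{n+1}$ fails with average probability at most $8nK^{-L/2}/\log N$. Together with (7) for $t=n+1$, this gives
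$$\frac1N\sum_j\mathbb E_jm_j(\hat\pi)\le2K^{-L/2}(1+4n/\log N).$$
Part (b) now follows from (5). ∎

### C.2 Proof of Lemma 5

Put $\gamma=1/\alpha=1+2/d$, $c=2/d^2$ and $\omega=e^{2\pi i/d}$. On the closed unit disc define
$$\chi(v)=v+c(1-v)^\gamma,$$
and for $|v|=1$ let $\lambda(v)=\chi(v)/v$.

*Each $\lambda(v)$ is an eigenvalue of a walk on $\mathbb Z_d$.* For $v=e^{it}$ with $0\le t\le2\pi$,
$$1-\lambda(v)=c\,(2\sin(t/2))^\gamma\,e^{i(\gamma/2-1)(t-\pi)}.$$
Its argument is at most $\pi/2-\pi/d$ in absolute value, and its modulus is at most $4c\le2\sin^2(\pi/d)=\operatorname{Re}(1-\omega)$. Hence
$$1-\lambda(v)=a(1-\omega)+b(1-\bar\omega)\qquad\text{with }a,b\ge0,\quad a+b\le1.$$
Let $T_v$ step by $+1$ with probability $a$, step by $-1$ with probability $b$, and stay otherwise. Then $s\mapsto\omega^s$ is an eigenfunction of $T_v$ with eigenvalue $\lambda(v)$. In particular, $|\chi|\le1$ on the circle, and so on the disc.

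*The signal.* Let
$$k(v)=\frac{v^L}L(1+v+\dots+v^{L-1})^2.$$
The mean of $|k|$ on the circle is $1$. Draw $v$ with density $|k|$, start $T_v$ at $0$, and take $f_v(s)=\operatorname{Re}(\omega^sk(v)/|k(v)|)$. This function has mean zero under the uniform distribution. The resulting sequence is
$$g(h)=\operatorname{Re}\frac1{2\pi i}\oint k(v)\chi(v)^hv^{-h-1}\,dv,$$
which vanishes for $h<L$. By Carathéodory's theorem, a finite mixture gives the same $g(0),\dots,g(H-1)$.

*The gap.* Let $v_0=e^{-\ell/L}$ and $u=1-v_0$, so that $\ell/2L\le u\le\ell/L$. Let $\rho=v_0/\chi(v_0)\in(0,1)$. Then $1-\rho=cu^\gamma/\chi(v_0)\ge cu^\gamma$.

By Rouché's theorem, $v_0$ is the only zero of $v-\rho\chi(v)$ in the disc, and it is simple. Summing the geometric series and taking the residue gives
$$(1-\rho)\sum_{h\ge0}\rho^hg(h)=\frac{(1-\rho)k(v_0)}{1-\rho\chi'(v_0)}=\frac{u\,k(v_0)}{u+\gamma v_0}\ge\frac{e^{-\ell}(1-e^{-\ell})^2}{2Lu}\ge\frac{e^{-2\ell}}2.$$
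The last step uses $Lu\le\ell$, $e^\ell/\ell\ge e$ and $e(1-1/e)^2>1$.

The terms with $h\ge H$ contribute at most $\rho^H\le\exp(-cH(\ell/2L)^\gamma)$. By the upper bound on $L$, this is at most $e^{-4\ell}$. Therefore $2\Gamma_g(\rho)\ge e^{-2\ell}/2-e^{-4\ell}\ge e^{-2\ell}/3$. ∎

### C.3 Proof of Theorem 2

Take
$$\ell=\tfrac12\log\frac1{18\varepsilon}\ge1,\qquad L=\Big\lfloor\tfrac12(H/2d^2)^\alpha\ell^{1-\alpha}\Big\rfloor.$$
For small enough $c_d$, the hypothesis on $\varepsilon$ gives $30\ell\le L\le H$ and $8c_d\Lambda\le L\le\Lambda/2$. Also $1/\varepsilon\le e^{5\ell}\le K^{L/4}$.

Lemma 5 gives a centered signal with $\Gamma_g(\rho)\ge3\varepsilon$. By Lemma 4, every learner with $n\le K^{L/8}\log N$ episodes has average error at least
$$3\varepsilon-5K^{-3L/8}\ge3\varepsilon-K^{-L/4}\ge2\varepsilon.$$

It remains to turn the mixtures into MDPs. Let $S$ be the set of pairs $(i,s)$, let $J$ be a large integer, and let $\phi:S\times[J]\to[\,|S|J\,]$ be a bijection. At each step, draw an index $k$ uniformly from $[J]$ and append the tag $\phi((i,s),k)$ to the observation. The policies in $\Pi$ ignore tags.

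The observation now determines the state, so we obtain an MDP $M_{j,\phi}$. No action changes $i$. Within component $i$, the law of the next observation is always a mixture of $d$ fixed laws. Thus $M_{j,\phi}$ is a contextual rank-$d$ MDP.

Draw $\phi$ uniformly, and consider the $n$ training episodes followed by one episode of $\hat\pi$. Their indices $k$ are all distinct except with probability at most $(n+1)^2H^2/J$. Given that they are distinct, each new tag is uniform among the unused tags, whatever the hidden state is. A learner in $M_j$ can generate such tags itself.

So the average error over $(j,\phi)$ is at least $2\varepsilon-(n+1)^2H^3/J$. For large $J$, this exceeds $\varepsilon$ for every $n\le K^{L/8}\log N$. ∎

## Appendix D: Missing proofs from Section 6

### D.1 Proof of Theorem 3

The upper bound is Lemma 3. For the lower bound, Lemma 7 gives a signal $g$ of $\mathcal C$ that vanishes for $h\le L$ and has $\sum_{h<H}g(h)>32H^4\varepsilon$.

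Replace each $f_i$ by $(T_if_i-f_i)/2$. This gives the signal $\tilde g(h)=(g(h+1)-g(h))/2$. It vanishes for $h<L$, and it is centered for the distributions $\nu_i$ of Definition 2.

The function $\Gamma=\Gamma_{\tilde g}$ is a polynomial of degree at most $H$. Summation by parts gives
$$\sum_{h<H}g(h)=2\Gamma''(1)-4(H-1)\Gamma'(1).$$
Markov's inequality for polynomials states that $\|P'\|\le2H^2\|P\|$ in the supremum norm on $[0,1]$ when $\deg P\le H$. So the right side is at most $16H^4\|\Gamma\|$.

After changing the sign of all $f_i$ if necessary, $\Gamma(\rho)>2\varepsilon$ for some $\rho\in[0,1]$. The components of the mixtures in Lemma 4 belong to $\mathcal C$, because $\mathcal C$ is restart-closed. Error at most $\varepsilon$ therefore forces $K^{-L/2}(1+4n/\log N)\ge\varepsilon$. ∎

### D.2 Proof of Corollary 1

Restarts from $\nu$ preserve reversibility, so the class is restart-closed. For each $h<H$ and each $k$, some polynomial of degree at most $k$ is within $2e^{-k^2/2H}$ of $z^h$ on $[-1,1]$ (Sachdeva and Vishnoi, 2014, Theorem 3.3).

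Since $T$ is a self-adjoint contraction on $L^2(\nu)$, every real polynomial $P$ satisfies $\|\mu P(T)\|_1\le\sqrt B\max_{[-1,1]}|P|$. Hence
$$D_\eta\le2+\sqrt{2H\log(2H\sqrt B/\eta)},$$
and Theorem 3 gives the upper bound.

For the lower bound, use the mixtures of Appendix C.3 with $d=2$, before tags are added. Regard each as one environment with states $(i,s)$. Every policy induces a block-diagonal matrix with symmetric $2\times2$ blocks. This matrix is reversible with respect to $\nu(i,s)=w_i/2$, and $\mu\le2\nu$. ∎

### D.3 Proof of Corollary 2

Restarts increase neither the rank nor the mixing time, so the class is restart-closed. Let $\eta=\varepsilon/4$ and $h_0=\tau\lceil\log_2(8H/\eta)\rceil$.

For $h\ge h_0$, every chain in the class has $\|\mu T^h-\nu\|_1\le\eta/4H$. So every signal has $|g(h)-g(h_0)|\le\eta/2H$ for such $h$.

Suppose that $g$ vanishes before time $L=\lceil C'_d\tau^\alpha\log(H/\eta)\rceil$, with $C'_d$ large. Lemma 8 with $u=1/\tau$ gives $|g(h)|\le\eta/2H$ for $h\le h_0$. Hence $\sum_{h<H}g(h)\le\eta$. So $D_\eta\le L$, by Lemma 7 if $L\le H$ and trivially otherwise. Theorem 3 completes the proof. ∎
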